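\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Counting dominance refinements of the Smirnov test by strips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Di Bucchianico and Loeb that counts the natural
significance levels and the dominance refinements of the Smirnov two-sample test. Their
theorem includes Narayana's conjecture that the test is saturated exactly when the sample
sizes $m$ and $n$ are coprime. We cut a lattice triangle into $\gcd(m,n)$ horizontal
strips. All five parts of the theorem then follow from the number of lattice points in half
a rectangle.
\end{abstract}

\section{Introduction}

Consider two independent random samples, one of size $m$ from a continuous distribution
function $F$ and one of size $n$ from a continuous distribution function $G$. Write $F_m$
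and $G_n$ for their empirical distribution functions. The upper-tailed {\bf Smirnov test}
rejects the hypothesis $F=G$ for large values of
\[
D_{mn}^{+}=\sup_t\,\bigl(F_m(t)-G_n(t)\bigr).
\]

Narayana (1975; 1979, p.~30) asserted, and later posed as a conjecture, that this test can
be refined by dominance precisely when $m$ and $n$ have a common factor. Di Bucchianico
and Loeb (1994) proved the conjecture, and Di Bucchianico and Loeb (1995) counted the
levels and the refinements exactly. Theirs is the only proof of the full theorem known to
us. It first derives a formula, involving an inverse modulo $m/\gcd(m,n)$, for the number
of lattice points of a rectangle on each line $nx-my=r$. It then finds how often each value
of the formula occurs. The largest value is handled by elimination, after a separate count
of the lines that carry no point.

These lines also occur in the Frobenius coin problem. For coprime $a,b$ and $k\geq1$, Beck
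and Robins (2002) show that exactly $ab$ nonnegative integers have precisely $k$
representations as nonnegative integer combinations of $a$ and $b$. Bardomero and Beck
(2019) obtain this from generating functions. Both use the fact that adding $ab$ to a
nonnegative integer adds one representation, which is an arithmetic counterpart of the
strips below. To apply their count to the Smirnov test, one must also determine how many of
these integers lie below $mn/\gcd(m,n)$.

Our aim is a proof that needs none of these computations. We count the lines with {\em at
least\/} $k$ points, by marking the $k$th lowest point of each. The marked points fill a
horizontal strip of a triangle, and this strip is the difference of two half rectangles.
This argument (Lemma~\ref{strips}) replaces the three lemmas of Di Bucchianico and Loeb
(1995). We keep their description of refinements by ordered partitions
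(Lemma~\ref{blocks}), and the count of a half rectangle also appears in their paper. Both
are proved below.

\section{Dominance refinements}

This section fixes the definitions. We describe paths by Young diagrams and label points by
ranks, as is customary for rational Dyck paths (see, {\em e.g.}, Gorsky, Mazin and Vazirani
(2017)).

A {\bf path} goes from $(0,0)$ to $(m,n)$ by unit steps east and north. Let $R$ be the set
of lattice points of $[0,m]\times[0,n]$, and call $nx-my$ the {\bf rank} of $(x,y)$. Almost
surely there are no ties among the observations. As $t$ increases, $(mF_m(t),nG_n(t))$ then
runs through the vertices of a path, the {\bf Gnedenko path}. Thus $mnD_{mn}^{+}$ is the
largest rank of a vertex of this path. If $F=G$, then all paths are equally likely, by
symmetry.

The {\bf diagram} of a path consists of the points of $R$ lying to the right of the last
vertex of the path in their row. If $t_i$ is the number of these points in row $n-i$, then
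paths correspond to sequences $\langle t_1,\ldots,t_n\rangle$ with
$0\leq t_1\leq\cdots\leq t_n\leq m$. In other words, the diagrams are the subsets of
$\{1,\ldots,m\}\times\{0,\ldots,n-1\}$ that are closed under steps east and south within
$R$. We identify a path with its diagram. One path {\bf dominates} another if its diagram
contains that of the other.

For $r=0,1,\ldots,mn$, put
\[
T_r=\{(x,y)\in R: nx-my>r\},\qquad T=T_0 .
\]
Steps east and south increase the rank, so $T_r$ is a diagram. Looking at the last vertex
in each row, we see that a path has all its vertices of rank at most $r$ if and only if it
dominates $T_r$. The least such path, $T_r$ itself, is the {\bf $r$-profile}. The Smirnov
test is identified with the set of its profiles
\[
\emptyset=T_{mn}\subseteq\cdots\subseteq T_1\subseteq T_0=T .
\]

A {\bf dominance refinement} of the test is a chain obtained by inserting paths between
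consecutive profiles. Equivalently, it is a set of diagrams contained in $T$ that is totally
ordered by inclusion and includes every $T_r$. It is {\bf trivial} if nothing has been
inserted, and {\bf saturated} if nothing more can be.

Each member $P$ of a refinement gives a critical region, namely the set of paths that do not
dominate $P$. For $P=T_r$ this is the event $mnD_{mn}^{+}>r$. The null probabilities of these
regions are the {\bf natural levels}. The regions are strictly nested, so a refinement has
exactly as many levels as members. (With this convention $0$ is a level and $1$ is not. The
opposite convention gives the same count.)

Two small cases illustrate the definitions.
\begin{itemize}
\item {\bf ($m=n=2$)} The points of $T$ have ranks $2,2,4$, and the profiles are
$\langle0,0\rangle$, $\langle0,1\rangle$ and $\langle1,2\rangle$. The two points of rank $2$
can be added one at a time, in either order, by inserting $\langle0,2\rangle$ or
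$\langle1,1\rangle$. There are three refinements, of which two are saturated.
\item {\bf ($m=3$, $n=2$)} The points of $T$ have the distinct ranks $1,2,3,4,6$, so nothing
can be inserted. The path $\langle3,3\rangle$ is comparable with every profile, but it lies
beyond $T=\langle2,3\rangle$ and is not admitted. Narayana's conjecture therefore requires
the restriction to diagrams inside $T$, which Di Bucchianico and Loeb also use in their counts.
\end{itemize}

\section{Main Results}

As the examples suggest, refinements arise from breaking ties in rank. Partition $T$ into
classes of points of equal rank, and call these classes {\bf layers}. They are the nonempty
sets among the differences $T_{r-1}\setminus T_r$. The first lemma expresses refinements in
terms of layers, and the second finds the sizes of the layers.

An {\bf ordered partition} of a set is a sequence of disjoint nonempty subsets, called
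{\bf blocks}, whose union is that set.

\begin{lem}\label{blocks}
Dominance refinements correspond bijectively to choices of an ordered partition of each
layer. The number of levels is one more than the total number of blocks. A refinement is
trivial if and only if each layer is a single block, and saturated if and only if each block
is a single point.
\end{lem}

{\em Proof}: Every set $S$ with $T_r\subseteq S\subseteq T_{r-1}$ is a diagram. Indeed, a
point of $S$ has rank at least $r$, so a step east or south within $R$ takes it into $T_r$.
Hence a refinement is an arbitrary choice, for each layer $T_{r-1}\setminus T_r$, of a chain
of sets
\[
T_r=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_j=T_{r-1}.
\]
Such chains correspond to ordered partitions of the layer, with blocks
$S_i\setminus S_{i-1}$. Each nonempty member of the refinement adds one block to its
predecessor, and a further set can be inserted exactly when some block has more than one
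point. \hfill$\Box$\bigskip

From now on, write $d=\gcd(m,n)$, $m=da$ and $n=db$, and put
\[
\Delta(e)=\frac{(ea+1)(eb+1)-(e+1)}{2}=\frac{abe^2+(a+b-1)e}{2}.
\]
For an integer $e\geq0$, this is the number of lattice points strictly below the diagonal of
an $ea\times eb$ lattice rectangle: the diagonal carries $e+1$ lattice points, and a half
turn exchanges the points below it with those above it. In particular, $|T|=\Delta(d)$.

\begin{lem}\label{strips}
Let $c_k$ be the number of layers with at least $k$ points. Then $c_k=0$ for $k>d$, and
\[
c_k=\Delta(d-k+1)-\Delta(d-k)=(d-k)ab+\Delta(1)\qquad(1\leq k\leq d).
\]
\end{lem}

{\em Proof}: Since $a$ and $b$ are coprime, two lattice points have equal rank if and only if
they differ by an integer multiple of $(a,b)$. The set $T$ consists of all lattice points of
positive rank with $x\leq m$ and $y\geq0$. So if we repeatedly subtract $(a,b)$ from a point
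of $T$, we stay in $T$ until the second coordinate becomes negative. Therefore
\begin{equation}\label{key}
(x,y)\in T\mbox{ is the $k$th lowest point of its layer}
\quad\Longleftrightarrow\quad (k-1)b\leq y<kb .
\end{equation}
Thus $c_k$ is the number of points of $T$ in this strip. There are none if $k>d$.

For $0\leq j\leq d$, the points of $T$ with $y\geq jb$ are the lattice points strictly below
the diagonal of $[ja,m]\times[jb,n]$, so there are $\Delta(d-j)$ of them. Subtract the count
for $j=k$ from the count for $j=k-1$. \hfill$\Box$\bigskip

\begin{figure}[ht]
\[
\begin{array}{c|rrrrrrrrr|l}
y\backslash x&1&2&3&4&5&6&7&8&9&\\ \hline
5& & & & &  &  &  & 1& 3&\\
4& & & & &  &  & 2& 4& 6&c_3=5\\ \hline
3& & & & & 1& 3& 5& 7& 9&\\
2& & & &2& 4& 6& 8&10&12&c_2=11\\ \hline
1& &1&3&5& 7& 9&11&13&15&\\
0&2&4&6&8&10&12&14&16&18&c_1=17\\ \hline
\end{array}
\]
\caption{The strips of $T$ for $m=9$ and $n=6$. Each point is labelled by its rank divided by $3$.}
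\label{fig}
\end{figure}

\noindent
{\bf Example.} In Figure~\ref{fig}, equal labels form a layer. Reading upwards, a label occurs
for the first time in the first strip, for the second time in the second, and for the third
time in the third. There are $17$ layers. Of these, $17-11=6$ have one point, $11-5=6$ have
two, and $5$ have three.\bigskip

Let $B_k^{o}$ denote the number of ordered partitions of a set of $k$ elements (the {\bf
Bell-Stirling number}). We can now read off the theorem.

\begin{thm}[Di Bucchianico and Loeb]
For positive integers $m$ and $n$ with $d=\gcd(m,n)$, the upper-tailed Smirnov test with
sample sizes $m$ and $n$ has the following properties.
\begin{enumerate}
\item[\bf 1.] Its number of natural levels is $\bigl(d^2+mn(2d-1)+d(m+n)\bigr)/(2d^2)$.
\item[\bf 2.] Each of its saturated dominance refinements has
$\bigl((m+1)(n+1)-(d+1)\bigr)/2+1$ natural levels.
\item[\bf 3.] {\bf (Narayana's Conjecture)} It is saturated if and only if $d=1$.
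\item[\bf 4.] Counting the trivial one, it has
\[
(B_d^{o})^{(mn+(m+n)d-d^2)/(2d^2)}\prod_{k=1}^{d-1}(B_k^{o})^{mn/d^2}
\]
dominance refinements.
\item[\bf 5.] Of these, exactly
\[
(d!)^{(mn+(m+n)d-d^2)/(2d^2)}\prod_{k=1}^{d-1}(k!)^{mn/d^2}
\]
are saturated.
\end{enumerate}
\end{thm}

{\em Proof}: We apply Lemma~\ref{blocks}, with the values of $c_k$ from Lemma~\ref{strips}.

{\bf 1.} There is one block for each layer, so the number of levels is
$1+c_1=\bigl(1+(2d-1)ab+a+b\bigr)/2$. Substitute $a=m/d$ and $b=n/d$.

{\bf 2.} There is one block for each point of $T$, so the number of levels is $1+\Delta(d)$.

{\bf 3.} The test is saturated if and only if every layer is a single point. The largest
layer has exactly $d$ points, because $c_d>0=c_{d+1}$.

{\bf 4.} The number of layers with exactly $k$ points is $c_k-c_{k+1}$. For $k<d$ this is
$ab=mn/d^2$, and for $k=d$ it is $\Delta(1)=\bigl(mn+(m+n)d-d^2\bigr)/(2d^2)$. Each layer
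with $k$ points contributes a factor $B_k^{o}$.

{\bf 5.} A layer with $k$ points has $k!$ ordered partitions into single points, so $k!$
takes the place of $B_k^{o}$ in part~4. \hfill$\Box$\bigskip

For the sample sizes of Figure~\ref{fig}, the test has $18$ levels and its saturated
refinements have $34$, in agreement with Tables~1 and~2 of Di Bucchianico and Loeb (1995).
There are $3^6\cdot13^5$ refinements, of which $2^6\cdot6^5$ are saturated.\bigskip

{\bf Remark.} Narayana's conjecture alone needs no counting. It follows from
Lemma~\ref{blocks} and (\ref{key}), since $T$ meets the second strip exactly when its top
point $(m,n-1)$ satisfies $n-1\geq b$, that is, when $d>1$.

\end{document}
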